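\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsfonts,amsmath,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{enumitem}
\usepackage[square,authoryear]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}{Claim}
\newtheorem{definition}{Definition}

\begin{document}
\title{Deterministic, Proportional, and Almost Strategyproof\\ Cake Cutting by Bounded Protocols}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how much an agent must be able to gain by misreporting to a deterministic and proportional cake cutting protocol. We first consider mechanisms that give each agent a number of intervals bounded by a function of the number $n$ of agents. If such a mechanism guarantees every agent a value of $\alpha>0$, then some agent can gain at least $\alpha^{1+o(1)}$ by lying. This holds for every $n\ge 2$, even with direct revelation, disposal of cake, and piecewise uniform valuations. We then give a deterministic protocol in the Robertson-Webb model that works for arbitrary valuations, asks polynomially many queries, is exactly proportional, and lets no agent gain more than $O(1/n)$. The protocol is efficient in queries but not in computation. Together, the results show that the optimal gain for bounded proportional protocols is $n^{-1+o(1)}$, whereas the previous guarantees in this model tend to $1$. For bounded protocols, this answers a question of Menon and Larson up to a factor of $n^{o(1)}$.
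\end{abstract}

\section{Introduction}

Suppose that $n$ agents have to share a divisible resource whose parts they value differently. In the cake cutting problem the resource is the interval $[0,1]$, every agent values all of it at $1$, and a referee learns the agents' preferences by asking them to evaluate and to cut intervals. If the agents answer honestly, then $O(n\log n)$ questions are enough to give each of them a value of at least $1/n$ \citep{even84}. Such an allocation is called proportional.

The agents need not answer honestly, and the known deterministic protocols give them little reason to. \citet{branzei15} showed that deterministic protocols in the standard query model cannot be both strategyproof and fair. \citet{menon17} therefore proposed to measure the largest additive gain $\epsilon$ that an agent can obtain by lying. Proportionality alone gives $\epsilon\le 1-\frac1n$. They improved this to $1-\frac2n$ for $n\ge 6$, asked for the smallest $\epsilon$ attainable by a deterministic proportional mechanism, and noted that it was unclear how to prove either lower bounds or better upper bounds. Their question decides how the impossibility theorem should be read: either fairness leaves most of the cake open to manipulation, or the theorem is about a very small gain.

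In this paper we answer the question, up to a factor of $n^{o(1)}$, for bounded protocols, that is, those whose complexity is bounded in terms of $n$ alone. Our contributions are as follows.

\begin{enumerate}[label=\alph*)]
\item In Section~\ref{sec:lower} we prove a lower bound for all mechanisms that use boundedly many pieces. The lower bound does not depend on how large the number of pieces is.
\begin{enumerate}[label=\arabic*.]
\item \textit{For every $\delta>0$ there is $c_\delta>0$ such that, for all $n\ge2$, $k\ge 1$ and $\alpha>0$, a deterministic mechanism that gives each agent at most $k$ intervals of total value at least $\alpha$ is not $\epsilon$-strategyproof for any $\epsilon<c_\delta\,\alpha^{1+\delta}$. This holds even for direct-revelation mechanisms with disposal and for piecewise uniform valuations.}
\end{enumerate}

\item In Section~\ref{sec:upper} we give a protocol that nearly attains this bound for $\alpha=1/n$.
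\begin{enumerate}[label=\arabic*.,start=2]
\item \textit{There is a deterministic protocol in the Robertson-Webb model for $n$ agents with arbitrary valuations that asks polynomially many queries, allocates the whole cake, is proportional, and is $O(1/n)$-strategyproof.}
\item \textit{In the same protocol, for every profile and every integer $g\ge1$, all but $2g+2$ agents can multiply their utility by at most $1+\frac1g+O(\frac1n)$ by misreporting.}
\end{enumerate}
\end{enumerate}

The degree of the polynomial is large, and we do not bound the referee's computation by a polynomial.

\subsection{Related Work}

We group earlier work by its input model.

In the direct-revelation model, \citet{chen13} gave a deterministic, strategyproof and envy-free mechanism for piecewise uniform valuations. Its number of pieces grows with the input, and Theorem~\ref{thm:lower} shows that this is unavoidable. For piecewise constant valuations, impossibility results under additional requirements such as non-wastefulness or contiguity were proved by \citet{aziz14}, \citet{bei17} and \citet{menon17}. The last paper is the closest to ours. It shows that a non-wasteful proportional mechanism allows a gain of at least $\frac1{3n}$, and that a strategyproof mechanism with contiguous allocations cannot guarantee a positive value. Theorem~\ref{thm:lower} needs neither non-wastefulness nor contiguity. \citet{bu23} ruled out strategyproof and proportional mechanisms for two agents, with no bound on the number of pieces. Their result extends to a guarantee of about $0.974$ times the proportional share. Ours needs such a bound, but covers every number of agents and every positive guarantee. On the positive side, \citet{bei23} showed that maximizing Nash welfare for piecewise constant valuations lets an agent at most double her utility, which gives $\epsilon\le\frac12$.

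In the Robertson-Webb model, \citet{kurokawa13} ruled out bounded protocols that are strategyproof and envy-free. \citet{branzei15} showed that, under mild conditions, a deterministic strategyproof protocol leaves some agent with no cake. These results concern exact strategyproofness. \citet{kyropoulou18} studied the gain in several classical procedures and found it to be essentially as large as proportionality permits. With randomization, fairness can be combined with truthfulness in expectation \citep{mossel10,chen13,branzei15}.

Finally, we borrow two ideas from outside cake cutting. The use of Ramsey's theorem to make an algorithm depend only on the relative order of its inputs goes back to \citet{yao81}. Our protocol derandomizes a mechanism by choosing its seed as a function of the reports, in the spirit of the hat-guessing derandomization of auctions by \citet{aggarwal05}. For this we use the tournaments of \citet{erdos63}, in which every small set of vertices is beaten by a single vertex.

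\section{Preliminaries}

The cake is $[0,1]$, and a piece is a finite union of closed intervals. We write $|A|$ for the Lebesgue measure of a set $A\subseteq[0,1]$. Each agent $i\in[n]$ has a non-negative integrable density $v_i$ and values a piece $X$ at $V_i(X)=\int_X v_i$, where $V_i([0,1])=1$. The valuation is \textit{piecewise uniform} if $v_i$ is constant on some piece and zero elsewhere.

\subsection{Input models}

A \textit{direct-revelation} mechanism receives the entire profile $(v_1,\dots,v_n)$. A \textit{protocol} in the Robertson-Webb model \citep{rw98} accesses it through two kinds of queries.
\begin{enumerate}
\item \textbf{eval}$(i,x,y)$ returns $V_i([x,y])$.
\item \textbf{cut}$(i,x,r)$ returns the leftmost $y$ with $V_i([x,y])=r$.
\end{enumerate}
We require that a protocol cut the cake only at points that occur in its queries or in their answers. A protocol is \textit{bounded} if its number of queries is at most a function of $n$. A protocol with $q$ queries is, in particular, a direct-revelation mechanism that gives each agent at most $2q+1$ intervals. Our lower bound is for direct revelation and our upper bound is for protocols, so both apply to both models.

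\subsection{Properties of cake cutting mechanisms}

All mechanisms are deterministic. A mechanism $\mathcal M$ gives agent $i$ a piece $\mathcal M_i(v_i,v_{-i})$, where $v_{-i}$ denotes the reports of the other agents. The pieces have disjoint interiors. In the lower bound the mechanism may discard any part of the cake, including parts that the agents value.

\begin{definition}
A mechanism \emph{guarantees} $\alpha$ if $V_i(\mathcal M_i(v_i,v_{-i}))\ge\alpha$ for every profile and every agent $i$. It is \emph{proportional} if it guarantees $1/n$.
\end{definition}

\begin{definition}
A mechanism is \emph{$\epsilon$-strategyproof} if $V_i(\mathcal M_i(v_i,v_{-i}))\ge V_i(\mathcal M_i(v_i',v_{-i}))-\epsilon$ for all $i$, $v_i$, $v_i'$ and $v_{-i}$. It is \emph{strategyproof} if this holds with $\epsilon=0$.
\end{definition}

In a protocol, reporting $v_i'$ means answering all queries according to $v_i'$.

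\section{Mechanisms with boundedly many pieces}\label{sec:lower}

\begin{theorem}\label{thm:lower}
For every $\delta>0$ there is $c_\delta>0$ with the following property. Let $n\ge2$, $k\ge1$ and $\alpha>0$. If a deterministic mechanism for $n$ agents with piecewise uniform valuations gives each agent at most $k$ intervals, guarantees $\alpha$, and is $\epsilon$-strategyproof, then $\epsilon\ge c_\delta\,\alpha^{1+\delta}$.
\end{theorem}

Before proving the theorem we establish two propositions. The first turns the mechanism into a rule for dividing monotone curves between two agents. The second shows how such a rule can be forced to offer an agent more and more concentrated pieces.

A \textit{path} is a piecewise linear curve from $(0,0)$ to $(1,1)$ along which both coordinates are non-decreasing. It should be pictured as the curve $z\mapsto(V_2([0,z]),V_1([0,z]))$. A \textit{portion} $Z$ of a path is a finite union of arcs. Its \textit{height} $h(Z)=\int_Z dy$ is its value to agent 1, and its \textit{width} $w(Z)=\int_Z dx$ is its value to agent 2. For a path $\gamma$, let $h_\gamma(A)$ be the height of the part of $\gamma$ with $x\in A$, and let $w_\gamma(B)$ be the width of the part with $y\in B$.

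\begin{definition}
Suppose that every path $\gamma$ is assigned two disjoint portions $X(\gamma)$ and $Y(\gamma)$. The \emph{options} of agent 1 are the projections of the sets $X(\gamma)$ to the $x$-axis. The options of agent 2 are the projections of the sets $Y(\gamma)$ to the $y$-axis. The assignment is an \emph{$(\alpha,\epsilon)$-scheme} if, for every path $\gamma$, every option $A$ of agent 1 and every option $B$ of agent 2,
\[
h(X(\gamma))\ge\max\{\alpha,\;h_\gamma(A)-\epsilon\},\qquad
w(Y(\gamma))\ge\max\{\alpha,\;w_\gamma(B)-\epsilon\}.
\]
\end{definition}

Thus an option describes a piece by the quantiles of the \emph{other} agent, and an option obtained on one path can be claimed on every path. Each option is a finite union of intervals and points.

\begin{proposition}\label{prop:ramsey}
If a mechanism as in Theorem~\ref{thm:lower} exists, then there is an $(\alpha/2,\epsilon')$-scheme for every $\epsilon'>\epsilon$.
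\end{proposition}

\begin{proof}
Fix the reports of agents $3,\dots,n$, and let $N$ be large. Take a very large number of disjoint closed intervals of equal length, which we call \textit{blocks}. A \textit{word} is a string of $N$ ones and $N$ twos. Writing a word from left to right on a set of $2N$ blocks defines a profile, in which agent $i\in\{1,2\}$ is uniform on the blocks with letter $i$. For $1\le s<2N$, the $s$-th \textit{link} is the smallest interval containing the $s$-th and $(s+1)$-th of these blocks. An agent \textit{owns} a link if her piece contains it.

Colour each set of $2N$ blocks by recording, for every word and every link, whether agent 1, agent 2 or neither owns the link. The number of colours depends only on $N$. By Ramsey's theorem there is a set $\mathcal H$ of $(2N+1)(N+1)$ blocks all of whose $2N$-subsets have the same colour. We use only blocks of $\mathcal H$, so that ownership depends only on the word.

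Given a path $\gamma$, place for each $r\in[N]$ a marker with letter 1 at the first point with $y=r/(N+1)$, and a marker with letter 2 at the first point with $x=r/(N+1)$. List the markers in order along $\gamma$ as $P_1,\dots,P_{2N}$, breaking ties by a fixed rule. This gives the word of $\gamma$. Let $X(\gamma)$ be the union of the half-open arcs $[P_s,P_{s+1})$ for which agent 1 owns link $s$ of this word, and define $Y(\gamma)$ likewise for agent 2. These portions are disjoint. We verify the inequalities for agent 1; the argument for agent 2 is the same.

Realize the word of $\gamma$ as a true profile that leaves at least $N$ unused blocks of $\mathcal H$ between consecutive used blocks, and also before the first and after the last. The links inside one interval of agent 1's piece are consecutive, so they correspond to one arc of $X(\gamma)$. Up to $O(1)$ blocks, the blocks met by that interval are those whose markers lie on the arc. An arc of height $z$ contains $Nz+O(1)$ markers with letter 1. Hence her truthful utility is $h(X(\gamma))+O(k/N)$, and in particular $h(X(\gamma))\ge\alpha-O(k/N)$.

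Now let $A$ be the projection of $X(\gamma')$ for some path $\gamma'$. The blocks of agent 2 split the rest of the cake into \textit{gaps} $0,\dots,N$. Say that link $s$ of a word lies in gap $r$ if exactly $r$ of the first $s$ letters are twos. Call $r$ \textit{covered} if agent 1 owns a link in gap $r$ of the word of $\gamma'$. Let $J_r=[\frac r{N+1},\frac{r+1}{N+1})$, with the point $1$ added to $J_N$, and let $A^+$ be the union of the $J_r$ over covered $r$. Then $A\subseteq A^+$, and $A^+$ consists of at most $k$ intervals.

Agent 1 can misreport so that the profile has the word of $\gamma'$, as follows. In each covered gap that contains some of her true blocks, she selects one owned link. She places the reported blocks of this gap up to the link's left end to the left of all her true blocks in the gap, and the remaining ones to their right. The unused blocks leave enough room for this. In the other gaps she places the required number of blocks arbitrarily. She then receives all her true blocks in covered gaps.

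A marker of hers on $\gamma$ with $x\in J_r$ has its block in gap $r$, or possibly in gap $r-1$ if it coincides with a marker of agent 2. So all but at most $k$ of her markers with $x\in A^+$ have their blocks in covered gaps. The misreport is therefore worth at least $h_\gamma(A)-O(k/N)$, which gives $h(X(\gamma))\ge h_\gamma(A)-\epsilon-O(k/N)$. Taking $N$ large enough proves the proposition.
\end{proof}

The idea of the next proposition is to build a path on which an option of each agent covers a common stretch. Agent 2 cannot be compensated for giving it up, so agent 1 must be. We arrange that her compensation can come only from an end of the path or from a very narrow window. The former can happen only three times. The latter gives her a new option that is much denser than the old one, and density cannot increase forever. The only way out is for agent 2 to obtain an option that reaches far away from her original one.

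Call a set \textit{solid} if it is a finite union of closed intervals of positive length.

\begin{proposition}\label{prop:dense}
Consider an $(\alpha,\epsilon)$-scheme. Let $B$ be an option of agent 2 with a solid subset $B_0$ of measure $b>0$, and let $q=\max B_0$. Let $I_0\subset(0,1)$ be a closed interval of length at most $\ell_0\le1$, and suppose that some option of agent 1 has a solid subset of measure $m_0>0$ in $I_0$. Suppose that numbers $d,p>0$, $\sigma\ge0$, $\lambda\ge1$, an integer $t$ and a closed interval $H$ satisfy the following.
\begin{enumerate}[label=(\roman*)]
\item One of $p$ and $1-q$ lies in $[d/2,d]$ and the other lies in $[2d,3d]$.
\item $|H|=10d$, $\max H\le\min B_0$, and every option of agent 2 meets $H$ in measure at most $\lambda b$.
\item $p+\sigma\max I_0\le\min H$, and $\sigma\,|A\cap[0,\max I_0]|\le b/10$ for every option $A$ of agent 1. If $\sigma=0$, then $p\in B$.
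\item $t\ge(40\lambda)^2$ and $m_0/\ell_0\ge12800\,\lambda b/(td)$.
\end{enumerate}
Put $r=2\log(64/m_0)/\log t$ and $m_*=m_0(4t)^{-3}(40\lambda)^{-r}$, and assume $\epsilon\le\min\{m_*/40,\,b/10\}$. Then $\sigma>0$, and some option of agent 2 meets $[p,\,p+\sigma\max I_0]$ in measure at least $\sigma m_*/20$. If $\max I_0\le\frac14$, this option also contains $q$.
\end{proposition}

\begin{proof}
Give the point $0$ weight $p$ and the point $1$ weight $1-q$. For an option $A$ of agent 1, let $e(A)$ be the weight of $A\cap\{0,1\}$. By (i), $e(A)$ has four possible values, which are at most $4d$ and at least $d/2$ apart.

A \textit{state} consists of an option $A$ of agent 1, numbers $m$ and $\ell$, and a solid set $A_0\subseteq A\cap I_0$ of measure $m$ and diameter at most $\ell$. Every state has $m/\ell\le1$, and there is an initial state with parameters $(m_0,\ell_0)$. We claim that, for any state with
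\begin{equation}\label{eq:inv}
m\ge m_*\qquad\text{and}\qquad \frac m\ell\ge\frac{m_0}{64\,\ell_0},
\end{equation}
either the conclusion of the proposition holds, or there is a new state, with option $A'$, of one of two kinds:
\begin{enumerate}[label=(\alph*)]
\item $e(A')>e(A)$, and the parameters are $(m/(4t),\ \ell/t)$;
\item $e(A')=e(A)$, and the parameters are $(m/(40\lambda),\ \ell/t)$.
\end{enumerate}
This suffices. In a sequence of steps from the initial state, at most three are of kind (a), and each of these divides $m/\ell$ by $4$. Each step of kind (b) multiplies $m/\ell$ by at least $\sqrt t$, so there are at most $r$ of them. Thus \eqref{eq:inv} always holds and the sequence must stop.

\smallskip
\textbf{The path.} Let $C$ be the solid set forming the right half of $A_0$ by measure. Split the left half into $t$ consecutive solid sets of measure $m/(2t)$, and let $J$ be the shortest of their convex hulls. Then $|J|\le\ell/t$, and the endpoints of $J$ belong to $A$. Let $s=20\lambda b/m$. By (iv) and \eqref{eq:inv}, $s|J|\le d/10$. The path $\gamma$ consists of the following parts.
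\begin{enumerate}
\item The \textit{left edge} goes from $(0,0)$ to $(0,p)$.
\item The \textit{ramp} has slope $\sigma$ and ends at $x=\min J$. It is followed by a vertical segment up to $y=\min H$.
\item The \textit{window} crosses $J$. Its \textit{steep} part lies over $J\cap A_0$ and has constant slope and total height $9d$. Its \textit{shallow} part lies over $J\setminus A_0$ and has slope $s$, hence height at most $d/10$. The window has slope at least $s$ throughout, and its $y$-range lies in $H$.
\item A vertical segment rises to $y=\min B_0$, and a horizontal one continues to $x=\min C$.
\item Next, $x$ runs through $C$ and $y$ runs through $B_0$, at constant rates chosen so that they finish together. Whenever one coordinate meets a gap in its set, it crosses the gap while the other waits at a point of its own set. We call the union of the sloped segments here the \textit{conflict}. It has constant slope, width $m/2$ and height $b$.
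\item A horizontal segment at $y=q$ leads to $(1,q)$, and the \textit{right edge} leads to $(1,1)$.
\end{enumerate}
Every vertical segment other than the two edges has $x\in A$, and every horizontal segment has $y\in B$. The latter includes the ramp when $\sigma=0$. Write $X=X(\gamma)$ and $Y=Y(\gamma)$.

\smallskip
\textbf{Case i): $\sigma>0$ and $Y$ has width at least $m/20$ on the ramp.} Then the projection of $Y$ meets $[p,p+\sigma\max I_0]$ in measure at least $\sigma m_*/20$. If $\max I_0\le\frac14$, the last horizontal segment has width at least $\frac34$, so $w(Y)\ge w_\gamma(B)-\epsilon>\frac14$. Hence $Y$ meets that segment and its projection contains $q$. This is the conclusion of the proposition.

\smallskip
\textbf{Case ii): otherwise.} The option $B$ covers the conflict and all horizontal segments. The only other sources of width are the window, where $Y$ has width at most $\lambda b/s=m/20$ by (ii), and a ramp of positive slope, where it has width less than $m/20$. So $w(Y)\ge w_\gamma(B)-\epsilon$ forces $Y$ to have width at least $m/2-m/10-\epsilon\ge 3m/8$ in the conflict. Therefore $X$ misses a height of at least $3b/4$ in the conflict.

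Let $A'$ be the projection of $X$. The option $A$ covers the conflict, the steep part, all vertical segments other than the edges, and a height $e(A)$ on the edges. The portion $X$ has height at most $e(A')$ on the edges, and at most $b/10$ on the ramp by (iii). Let $u_1$ and $u_2$ be the heights of $X$ in the steep and shallow parts, respectively. From $h(X)\ge h_\gamma(A)-\epsilon$ we get
\[
e(A')-e(A)+u_2\ \ge\ (9d-u_1)+\frac{3b}4-\frac b{10}-\epsilon\ >\ (9d-u_1)+\frac b2 .
\]
Since $u_1\le9d$ and $u_2\le d/10$, and the values of $e$ are $d/2$ apart, we have $e(A')\ge e(A)$. If $e(A')>e(A)$, then $u_1>9d-4d-d/10>9d/2$, so $|A'\cap J|>m/(4t)$. If $e(A')=e(A)$, then $u_2>b/2$, so $|A'\cap J|>b/(2s)=m/(40\lambda)$. Choosing a solid subset of $A'\cap J$ gives a state of kind (a) or (b), respectively.
\end{proof}

We now apply the proposition twice. The first application produces a far-reaching option of agent 2. This option lets us take $\sigma=0$ in the second application, which is a contradiction.

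\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Fix $0<\tau\le\frac1{20}$ with $32\tau\le\delta$. We show that there is $\alpha_0\in(0,\frac12]$, depending only on $\tau$, such that no $(\alpha,\epsilon)$-scheme has $\alpha\le\alpha_0$ and $\epsilon\le\alpha^{1+32\tau}$. An $(\alpha/2,\epsilon')$-scheme is also an $(\alpha_0\alpha,\epsilon')$-scheme, so Proposition~\ref{prop:ramsey} then gives the theorem with $c_\delta=\alpha_0^{1+\delta}$.

Suppose that such a scheme exists. Put $u=1/\alpha$ and $\Lambda=u^{\tau^5}$. The estimates below hold when $u$ is large in terms of $\tau$. We use two symmetries that map schemes to schemes: $(x,y)\mapsto(1-y,1-x)$, which exchanges the agents, and $(x,y)\mapsto(1-x,1-y)$, which does not.

\smallskip
\textbf{Choosing scales.} Let $f(z)$ be the supremum of $|A\cap[0,z]|$ over the options of agent 1. The path through $(0,0)$, $(z,1)$ and $(1,1)$ shows that $f(z)\ge\alpha z$. Let $D=\lceil2/\tau^5\rceil$. Since $f\le1$, some $z\in\{16^{-2},\dots,16^{-D-1}\}$ satisfies
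\[
f(16z)\le(16^{D+1}u)^{1/D}f(z)\le256\sqrt\Lambda\,f(z).
\]
Some option has measure more than $f(z)/4$ in $[f(z)/2,z]$. This interval is covered by $O(\log u)$ intervals of the form $[d/2,d]$ with $d\le z$. Hence there are $d_1\le1/256$ and $M_1\ge\alpha/\Lambda$ such that some option of agent 1 has a solid subset of measure $M_1$ in $[d_1/2,d_1]$, while every option of agent 1 meets $[0,16d_1]$ in measure at most $\Lambda M_1$.

By symmetry there are $d_2\le1/256$ and $M_2\ge\alpha/\Lambda$ such that some option $B$ of agent 2 has a solid subset $B_0$ of measure $M_2$ in $[1-d_2,1-d_2/2]$, while every option of agent 2 meets $[1-16d_2,1]$ in measure at most $\Lambda M_2$. Exchanging the agents if necessary, we assume that $M_1/d_1\ge M_2/d_2$.

\smallskip
\textbf{First application.} Apply Proposition~\ref{prop:dense} to this $B$ and $B_0$, with
\begin{gather*}
d=d_2,\quad b=M_2,\quad p=2d,\quad H=[1-11d,1-d],\quad \lambda=\Lambda,\\
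I_0=[d_1/2,d_1],\quad \ell_0=d_1,\quad m_0=M_1,\quad \sigma=\frac{M_2}{10\Lambda M_1},\quad t=\lceil u^{\tau^3}\rceil .
\end{gather*}
Conditions (i) and (ii) are immediate. Condition (iii) holds by the choice of $\sigma$, since $\sigma d_1\le d/10$. Condition (iv) holds because $t\ge(40\Lambda)^2\ge12800\Lambda$ and $M_1/d_1\ge M_2/d_2$. We have $r\le3/\tau^3$, $40\lambda\le u^{2\tau^5}$ and $(4t)^3\le u^{4\tau^3}$. Thus $m_*\ge M_1u^{-7\tau^2}$, and the assumption on $\epsilon$ holds. We obtain an option $B'$ of agent 2 that contains a point $q_1\in[1-d,1-d/2]$ and meets $[2d,3d]$ in measure at least
\[
\frac{\sigma m_*}{20}\ \ge\ \frac{M_2\,u^{-7\tau^2}}{200\Lambda}\ >\ M_2\,u^{-8\tau^2}.
\]

\smallskip
\textbf{Second application.} Reflect the scheme by $(x,y)\mapsto(1-x,1-y)$. The reflection of $B'$ contains $p=1-q_1\in[d/2,d]$, and it has a solid subset of measure $b=M_2u^{-8\tau^2}$ in $[1-3d,1-2d]$. Apply Proposition~\ref{prop:dense} to this option and this subset, with the same $d$, $m_0$ and $\ell_0$, and with
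\[
H=[d,11d],\quad \lambda=\Lambda u^{8\tau^2},\quad I_0=[1-d_1,1-d_1/2],\quad \sigma=0,\quad t=\lceil u^{\tau}\rceil .
\]
Again $\lambda b=\Lambda M_2$, and now $40\lambda\le u^{9\tau^2}\le\sqrt t$, so (i)--(iv) hold. We have $r\le3/\tau$ and $(4t)^3\le u^{4\tau}$. Thus $m_*\ge M_1u^{-31\tau}$, and $\epsilon\le\alpha^{1+32\tau}\le\min\{m_*/40,b/10\}$. The proposition gives $\sigma>0$, a contradiction.
\end{proof}

We single out the cases $\epsilon=0$ and $\alpha=1/n$.

\begin{corollary}
For any $n\ge2$, $k\ge1$ and $\alpha>0$, no deterministic and strategyproof mechanism for $n$ agents with piecewise uniform valuations guarantees $\alpha$ with at most $k$ intervals per agent.
\end{corollary}

\begin{corollary}\label{cor:prop}
For any $\delta>0$ and $n\ge2$, a deterministic, bounded and proportional protocol for $n$ agents can be $\epsilon$-strategyproof only if $\epsilon\ge c_\delta\,n^{-1-\delta}$.
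\end{corollary}

\section{A protocol with vanishing gain}\label{sec:upper}

We now show that the exponent in Corollary~\ref{cor:prop} is the right one.

\begin{theorem}\label{thm:upper}
There is a deterministic protocol for $n$ agents with arbitrary valuations that asks $O(n^{57})$ queries, allocates the whole cake, is proportional, and is $O(1/n)$-strategyproof. For all sufficiently large $n$ it is $\frac{14}n$-strategyproof. Moreover, for every profile and every integer $g\ge1$, all but at most $2g+2$ agents can multiply their utility by at most $1+\frac1g+O(\frac1n)$ by misreporting.
\end{theorem}

Informally, each agent has a menu of pieces that depends only on the reports of the others, and whatever she reports she receives a subset of a piece on this menu. The pieces are generated from seeds and look random to everybody else. An agent may still be concentrated on one of her own pieces, and then we must give her almost all of it. We use a tournament on the seeds to ensure that this happens to at most four agents, who can then be served at once.

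For $n$ below any fixed constant the Even-Paz protocol \citep{even84} satisfies the theorem. It asks $O(n\log n)$ queries, is proportional, and divides the whole cake into one interval per agent. We therefore assume that $n$ is sufficiently large, and set
\[
\theta=\frac1n,\quad \rho=n^{-2},\quad \eta=n^{-8},\quad K=n^{46},\quad N=n^{55},\quad \pi=\frac1{n-5}+\rho,\quad \beta=\pi+2\rho .
\]
Note that $nK/N=\eta$ and $\beta=\theta+(8+o(1))\theta^2$.

\smallskip
\textbf{Marks and cells.} For $r=0,\dots,N-1$, agent $k$ places the \textit{mark} $(k,r)$ at \textbf{cut}$(k,0,r/N)$. We sort the marks by position, breaking ties by agent. The \textit{cell} of a mark runs from it to the next mark, or to $1$ for the last mark. The first cell is the single point $0$ and is ignored. Every agent evaluates every cell, which takes at most $n^2N=n^{57}$ queries.

Deleting the marks of $i$ gives a coarser partition into \textit{$i$-cells}, and deleting those of $i$ and $j$ gives the \textit{$ij$-cells}. A part of any of these partitions is worth at most $1/N$ to each agent whose marks were kept. The $i$-cells and $ij$-cells, and their values to agents other than $i$, depend only on $v_{-i}$. A set of agents \textit{agrees} on a partition if $\sum_c|V_j(c)-V_l(c)|\le n^{-3}$ for all $j,l$ in the set, where $c$ ranges over the parts. A \textit{rounded} value is one rounded down to a multiple of $N^{-2}$. Rounding the values of all parts of a partition loses at most $\eta$ in total.

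\smallskip
\textbf{Seeds.} A \textit{seed} $\omega$ assigns to each pair $(k,r)$ an ordering of the agents and declares the pair \textit{wild} or not. In a random seed all these choices are independent, the orderings are uniform, and each pair is wild with probability $\rho$.

Throughout, $E$ denotes a set of at most four agents. An agent $i\notin E\cup\{k\}$ is \textit{$E$-active} at the mark $(k,r)$ if the mark is wild, or if $i$ comes first in its ordering among the agents outside $E\cup\{k\}$. For a random seed this has probability at most $\pi$. For $i\notin E$, let $Z_i(\omega,E)$ be the union of the $i$-cells that start at a mark where $i$ is $E$-active.

We consider two types of events, that is, sets of seeds.
\begin{itemize}
\item An \textit{excess event} is specified by an agent $i$ and non-negative weights on the pairs $(k,r)$. The weights are multiples of $N^{-2}$, each is at most $1/(\rho^2K)$, and their sum is at most $1$. The event occurs if, for some $E\not\ni i$, the marks at which $i$ is $E$-active have total weight more than $\pi+\rho$. By Hoeffding's inequality its probability is at most $n^5\exp(-2\rho^4K)\le\exp(-n^{30}/2)$.
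\item A \textit{failure event} is specified by an order of the marks, rounded values of all agents for all cells, a set $E$, and, for each agent $i$, a set of cells $R_i$ and a target in $[-1,1]$ that is a multiple of $N^{-2}$. An assignment of all cells to agents is \textit{permitted} by $\omega$ if each $i\in E$ receives only cells of $R_i$, and each $i\notin E$ receives only cells of $R_i\cup Z_i(\omega,E)$. The event occurs if no permitted assignment gives every agent cells whose rounded values sum to at least her target.
\end{itemize}
Let $\mathcal E$ consist of the events of these two types that have probability at most $\exp(-n^{30}/2)$. The family $\mathcal E$ depends only on $n$. Counting the specifications shows that it has at most $\exp(O(n^2N\log n))=\exp(O(n^{57}\log n))$ members.

\begin{claim}\label{cl:seeds}
There are a finite list of seeds and a tournament on its entries with the following property. For any $2n^2$ or fewer events in $\mathcal E$, some entry beats every entry that lies in one of these events.
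\end{claim}

\begin{proof}
Let $b=\lceil n^{27.5}\rceil$, $a=2n^2b$ and $L=4^a$, and draw $L$ independent random seeds. A fixed event in $\mathcal E$ contains $b$ or more of them with probability at most $(Le^{-n^{30}/2})^b\le\exp(-n^{57.5}/4)$. By a union bound, there is a list in which every event of $\mathcal E$ contains fewer than $b$ entries. In a uniformly random tournament on $L$ vertices, the probability that some $a$ vertices are not all beaten by a single vertex is at most $L^a(1-2^{-a})^{L-a}<1$.
\end{proof}

We fix such a list and tournament before any query is asked.

\smallskip
\textbf{Menus.} For distinct agents $i,j$ we define two excess events for agent $i$.
\begin{itemize}
\item In $G_{ij}$, a mark that starts an $i$-cell $c$ has as its weight the rounded value of $V_j(c)$.
\item In $F_{ij}$, a mark that starts an $ij$-cell $c$ has as its weight the rounded value of $V_i(c)$, provided that $V_i(c)\le1/(\rho^2K)$.
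\end{itemize}
All other weights are zero. The event $G_{ij}$ depends only on $v_{-i}$, while $F_{ij}$ depends only on $v_{-j}$. An entry of the list is \textit{admissible for $i$} if it beats every entry in $\bigcup_{j\ne i}(G_{ij}\cup F_{ji})$. Such entries exist by Claim~\ref{cl:seeds}. The \textit{menu} of $i$ consists of the following pieces.
\begin{enumerate}
\item All sets $Z_i(\omega,E)\cup T$, where $\omega$ is admissible for $i$, $i\notin E$, and $T$ is a union of at most $K$ $i$-cells.
\item If the agents other than $i$ agree on the $i$-cells, all \textit{runs}. A run is a union of consecutive $i$-cells that is worth at most $\beta$ to every agent other than $i$.
\end{enumerate}
The menu depends only on $v_{-i}$. No entry beats itself, so an entry admissible for $i$ lies outside every $G_{ij}$. Consequently,
\begin{equation}\label{eq:harm}
V_j(X)\le\beta+\eta\qquad\text{for every piece $X$ on the menu of $i$ and every $j\ne i$.}
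\end{equation}

Let $T_i$ be the union of the $K$ $i$-cells that $i$ values most, and let $T_i'\subseteq T_i$ be the union of the $\rho K$ best of them. Let $W_i$ be the largest value to $i$ of a run on her menu or of a set $Z_i(\omega,E)\setminus T_i'$ with $\omega$ admissible for $i$. Let $U_i$ be the largest value to $i$ of a piece on her menu. If $T$ consists of at most $K$ $i$-cells, then $T\cup T_i'$ consists of at most $(1+\rho)K$, and so is worth at most $(1+\rho)V_i(T_i)$ to her. Therefore
\begin{equation}\label{eq:opt}
W_i\le U_i\le V_i(T_i)+W_i+\rho .
\end{equation}

The next claim is the reason for using a tournament.

\begin{claim}\label{cl:few}
For every integer $g\ge1$, at most $2g+2$ agents have $W_i>(1+\frac1g)(\beta+\rho)$.
\end{claim}

\begin{proof}
Suppose that two agents $i$ and $i'$ both have runs on their menus, and let $l$ be a third agent. Agents $i$ and $l$ agree on the $i'$-cells, so their values for any interval differ by at most $n^{-3}+2/N\le\rho$. Every run of $i$ is then worth at most $\beta+\rho$ to her. So at most one agent exceeds the threshold because of a run.

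Each other agent $i$ above the threshold has an admissible entry $\omega_i$ and a set $E_i$ such that $Z=Z_i(\omega_i,E_i)\setminus T_i'$ has $V_i(Z)>(1+\frac1g)(\beta+\rho)$. Say that $i$ \textit{relies on} $j$ if the $i$-cells of $Z$ that start at marks of $j$ carry more than a $\frac1{g+1}$ fraction of $V_i(Z)$. Each agent relies on at most $g$ others.

Suppose that $i$ does not rely on $j$. The $i$-cells of $Z$ that do not start at a mark of $j$ are worth more than $\beta+\rho$ to $i$. Each of them lies in the $ij$-cell with the same starting mark. At most $\rho^2K$ $ij$-cells are worth more than $1/(\rho^2K)$ to $i$, and each $i$-cell of $Z$ is worth at most $1/(\rho K)$ to her. Leaving out the corresponding $i$-cells therefore loses at most $\rho$. After rounding, the marks where $i$ is $E_i$-active have weight more than $\beta-\eta\ge\pi+\rho$ in $F_{ij}$. Thus $\omega_i\in F_{ij}$, and every entry admissible for $j$ beats $\omega_i$.

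For two of these agents $i$ and $j$, the entries $\omega_i$ and $\omega_j$ cannot beat each other, so one of the agents relies on the other. If there are $m$ such agents, then $\binom m2\le gm$, and hence $m\le2g+1$.
\end{proof}

From now on let $E=\{i:W_i>5\beta\}$. By Claim~\ref{cl:few} with $g=1$, it has at most four members. We call them \textit{exceptional} and the other agents \textit{ordinary}. For an exceptional agent, let $R_i$ be a best piece on her menu. For an ordinary agent, let $R_i=T_i$.

\begin{claim}\label{cl:assign}
Suppose that the $n$ agents do not agree on the cells. Then there are targets such that the failure event given by the reported marks and values, the set $E$, the sets $R_i$ and these targets belongs to $\mathcal E$. Every target is at least $\theta$. The target of an exceptional agent is at least $U_i-14\theta$, and the target of an ordinary agent is at least $(1-\theta)V_i(T_i)+\theta-O(\theta^2)$.
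\end{claim}

\begin{proof}
We construct a random assignment that is permitted by a fresh random seed $\omega$, and show that its values are concentrated. Let $n'\ge n-4$ be the number of ordinary agents.

\textit{Shares.} We choose for each cell $c$ a probability vector $(p_{ic})_i$ on the ordinary agents, and put $x_{ic}=(1-\rho)/n'+\rho\,p_{ic}$. If $E\ne\emptyset$, take $p_{ic}=1/n'$.

If $E=\emptyset$, take two agents $j,l$ who do not agree, and let $Q$ be the union of the cells with $V_j(c)>V_l(c)$. Then $V_j(Q)-V_l(Q)>n^{-3}/2$. Let $z=(V_j(Q)+V_l(Q))/2$. Give $j$ the share $\theta(1+\mathbf 1_Q-z)$ of each cell, give $l$ the share $\theta(1-\mathbf 1_Q+z)$, and give everybody else the share $\theta$. Both $j$ and $l$ obtain a value of at least $\theta(1+n^{-3}/4)$. Now multiply their shares by $1-n^{-3}/8$ and divide the freed amount equally among all $n$ agents. The resulting shares $p_{ic}$ give every agent at least $\theta+n^{-5}/4$. Hence, when $E=\emptyset$,
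\begin{equation}\label{eq:surplus}
\sum_c x_{ic}V_i(c)\ge\theta+n^{-7}/4\qquad\text{for all }i.
\end{equation}

\textit{Realizing the shares.} Call an ordinary agent $i$ \textit{eligible} for a cell $c$ if $c$ is one of the cells of $Z_i(\omega,E)$. Let $c$ start at a mark of agent $k$. The eligibility of agents other than $k$ is decided at this mark. The eligibility of $k$, if she is ordinary, is decided independently at the last earlier mark of another agent, and has probability at least $\rho+(1-\rho)/n'$. For a set $S$ of $s\ge1$ ordinary agents we get
\[
\Pr[\text{no member of $S$ is eligible for }c]\le(1-\rho)\left(1-\frac s{n'}\right).
\]
This is immediate if $k\notin S$. If $k\in S$, the probability is at most $(1-\rho)(1-\frac1{n'})(1-\frac{s-1}{n'-1})$, which equals the right-hand side.

Thus $\sum_{i\in S}x_{ic}$ is at most the probability that some member of $S$ is eligible, and $\sum_ix_{ic}=1$. Apply the fractional form of Hall's theorem to the bipartite graph that joins each possible set of eligible agents to its members. It gives a randomized rule that sees only the set of eligible agents, always selects one of them, and selects $i$ with overall probability $x_{ic}$.

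\textit{The assignment.} Each cell is assigned as follows, using a private random variable that is independent of everything else.
\begin{enumerate}
\item If it lies in $T_i$ for some ordinary $i$, it goes to the first such agent.
\item Otherwise, if it lies in $R_i$ for some exceptional $i$, it goes to the first such agent with probability $1-10\theta$.
\item If it is still unassigned, it goes to the ordinary agent selected by the rule above.
\end{enumerate}
This assignment is always permitted by $\omega$. Let $\mu_i$ be the expected value received by agent $i$, and let her target be the rounded value of $\mu_i-2\eta$. The target is at least $\mu_i-3\eta$.

\textit{Concentration.} The value received by $i$ is a function of independent variables, one for each mark and one for each cell. The variable of a cell affects only that cell. The variable of a mark affects its own cell and, if the next mark belongs to a different agent $k$, the cells of the consecutive marks of $k$ that follow. These cells lie in a single $k$-cell. If $k\ne i$, that $k$-cell is worth at most $1/N$ to $i$. If $k=i$ and $i$ is ordinary, it is either part of $T_i$ and assigned deterministically, or worth at most $1/K$ to her. The value received by an exceptional agent does not depend on the seed.

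So each variable changes the value of $i$ by at most $1/K$. These bounds can be taken to sum to at most $3$, because each cell depends on at most three variables. The bounded differences inequality \citep{mcdiarmid89} states that if the variables change a function by at most $c_1,c_2,\dots$, then it falls more than $\eta$ below its mean with probability at most $\exp(-2\eta^2/\sum c_j^2)$. Here this is at most $\exp(-2\eta^2K/3)=\exp(-2n^{30}/3)$. If no agent falls that far, all targets are met in rounded values. So the failure event has probability at most $n\exp(-2n^{30}/3)$, and it belongs to $\mathcal E$.

\textit{The targets.} The sets $T_j$ with $j\ne i$ are together worth at most $nK/N=\eta$ to agent $i$. For an exceptional agent, \eqref{eq:harm} gives
\[
\mu_i\ge(1-10\theta)\bigl(U_i-3(\beta+\eta)-\eta\bigr).
\]
Since $5\beta<U_i\le1$, her target is at least $\theta$ and at least $U_i-14\theta$.

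For an ordinary agent, let $R=\bigcup_{j\in E}R_j$. Then
\begin{equation}\label{eq:mean}
\mu_i\ge V_i(T_i)+\sum_{c\not\subseteq T_i}\bigl(1-(1-10\theta)\mathbf 1[c\subseteq R]\bigr)\,x_{ic}V_i(c)-\eta .
\end{equation}
If $E=\emptyset$, then \eqref{eq:surplus} gives $\mu_i\ge\theta+n^{-7}/4-\eta$. If $E\ne\emptyset$, then \eqref{eq:harm} and $(1-10\theta)(\beta+\eta)\le\theta-\theta^2$ give
\[
\mu_i\ge\frac{1-(n-n')(\theta-\theta^2)}{n'}-\eta\ge\theta+\theta^3-\eta .
\]
In both cases her target is at least $\theta$. Finally, $x_{ic}\ge(1-\rho)\theta$ and $V_i(R)=O(\theta)$, so \eqref{eq:mean} also gives $\mu_i\ge(1-\theta)V_i(T_i)+\theta-O(\theta^2)$.
\end{proof}

We can now state the protocol. Every object in it is determined by the answers to the queries of step 1, and all ties are broken by fixed rules.

\begin{center}
\fbox{\begin{minipage}{0.92\linewidth}
\begin{enumerate}[leftmargin=*,itemsep=2pt]
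\item Obtain the marks, and every agent's value for every cell.
\item If the $n$ agents agree on the cells, run the Even-Paz protocol and stop.
\item Otherwise compute the menus, the set $E$, the sets $R_i$ and the targets of Claim~\ref{cl:assign}.
\item Choose an entry $\omega$ of the list that beats every entry lying in one of the events $G_{ij}$ or $F_{ij}$ ($i\ne j$), or in the failure event of Claim~\ref{cl:assign}.
\item Output an assignment of the cells that is permitted by $\omega$ and meets all targets.
\end{enumerate}
\end{minipage}}

\smallskip
Algorithm 1: A proportional and $O(1/n)$-strategyproof protocol.
\end{center}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Step 4 involves at most $2n^2$ events of $\mathcal E$, so $\omega$ exists by Claim~\ref{cl:seeds}. It is admissible for every agent. It does not beat itself, so it lies outside the failure event and step 5 is possible. The protocol asks $O(n^{57})$ queries and allocates the whole cake. It is proportional because the Even-Paz protocol is, and because every target is at least $\theta$.

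Next we show that, whatever agent $i$ reports, her piece is contained in a piece on her menu. In step 5 this follows from the definition of a permitted assignment. In step 2 the other agents agree on the cells, and hence on the $i$-cells. Any two reported values for an interval differ by at most $n^{-3}+2/N$, so each agent $l\ne i$ values each of the $n$ output intervals at no less than $\theta-n^{-3}-2/N$. She therefore values the interval of $i$ at no more than $\theta+\rho+2n/N$. Enlarging this interval to a union of $i$-cells adds at most $2/N$, so it lies in a run.

The menu of $i$ does not depend on her report. Thus no misreport gives her more than $U_i$, computed at the true profile. It remains to compare $U_i$ with her truthful utility.

\textbf{Case i): the truthful execution stops in step 2.} Every piece on her menu is a union of cells. By \eqref{eq:harm} and agreement, $U_i\le\beta+\eta+n^{-3}=\theta+O(\theta^2)$. She receives at least $\theta$. So she gains $O(\theta^2)$, and multiplies her utility by at most $1+O(\theta)$.

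\textbf{Case ii): it reaches step 5 and $i$ is exceptional.} She receives at least $U_i-14\theta$.

\textbf{Case iii): it reaches step 5 and $i$ is ordinary.} She receives at least $(1-\theta)V_i(T_i)+\theta-O(\theta^2)$, while $U_i\le V_i(T_i)+W_i+\rho$ by \eqref{eq:opt}. Since $W_i\le5\beta$, she gains at most $6\theta$. If $W_i\le(1+\frac1g)(\beta+\rho)$, the same two bounds show that she multiplies her utility by at most $1+\frac1g+O(\theta)$.

The gain is at most $14/n$ in every case. By Claim~\ref{cl:few}, all but $2g+2$ agents satisfy $W_i\le(1+\frac1g)(\beta+\rho)$, and such agents are ordinary. This proves the last statement.
\end{proof}

Combining Theorems~\ref{thm:lower} and~\ref{thm:upper} gives the following.

\begin{corollary}
Let $\epsilon^*(n)$ be the infimum of the $\epsilon$ for which there is a deterministic, bounded, proportional and $\epsilon$-strategyproof protocol for $n$ agents. Then $\epsilon^*(n)>0$ for every $n\ge2$, and $n^{-1-o(1)}\le\epsilon^*(n)\le O(1/n)$. The same bounds hold for direct-revelation mechanisms whose number of pieces is bounded by a function of $n$.
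\end{corollary}

\section{Discussion}

\citet{menon17} asked how small the gain from misreporting can be in a deterministic proportional mechanism. For bounded protocols we showed that it is $n^{-1+o(1)}$. So the manipulability that fairness forces is about one proportional share. Polynomially many queries already achieve this, and no larger bound on the number of queries or pieces improves the exponent.

Several questions remain. The first is whether the factor $n^{o(1)}$ in the lower bound can be removed. The second is whether a gain of $O(1/n)$ can be achieved with a modest number of queries and polynomial computation. We have not optimized the exponent $57$, and our protocol searches an exponentially long list of seeds. The third is whether a bounded proportional protocol can limit \emph{every} agent to a multiplicative gain of $1+o(1)$. Our protocol gives a constant factor for every agent, and a factor of $1+O(n^{-1/2})$ for all but $O(\sqrt n)$ of them.

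Finally, the bound on the number of pieces enters the lower bound only through Proposition~\ref{prop:ramsey}, but it cannot simply be dropped: the mechanism of \citet{chen13} is strategyproof and proportional for the piecewise uniform valuations that we use. In particular, our results do not decide whether a strategyproof and proportional mechanism with unboundedly many pieces exists for three or more agents with piecewise constant valuations.

\end{document}
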